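# Conditional Lower Bounds for Image Segmentation and Markov Random Fields with Truncated Deviation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum showed that a Markov random field with convex *deviation* costs and linear *separation* costs can be minimized in time that depends only logarithmically on the range $U$ of the integer labels. For nonconvex deviation costs, the known method cuts a graph with $U$ copies of each of the $n$ pixels. We show that, under standard hypotheses, the factor $U$ is unavoidable as soon as the deviation costs are truncated, although an image is then described by only $O(n)$ numbers.

Let $U\le n^\gamma$ for a fixed $0<\gamma\le1$, and let each pixel have its own deviation weight and truncation value. For truncated linear deviations and total variation with a single weight on a three-dimensional grid, the Strong Exponential Time Hypothesis (SETH) implies a lower bound of $n^{1+\gamma-o(1)}$. This matches the minimum cut algorithm. If numbers of polylogarithmic length are allowed, any improvement of the exponent would speed up exhaustive search for arbitrary Boolean circuits. On the planar four-neighbor grid, the same model requires time $n^{1+\gamma/2-o(1)}$ under the all-pairs shortest paths hypothesis. For truncated quadratic deviations and weighted quadratic separations, SETH implies the full bound $n^{1+\gamma-o(1)}$ already on an image with three rows.

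Additional Key Words and Phrases: Closure problem, fine-grained complexity, Markov random fields, minimum cut, total variation

## 1. *Introduction*

Restoring a noisy image involves two competing requirements: the new colors should stay near the observed ones, and neighboring pixels should get similar colors. Given a graph with $n$ pixels and $m$ edges, the *image segmentation* problem of Hochbaum [2001] is

$$\text{(IS)}\qquad \min_{x\in\{0,\dots,U\}^n}\ E(x)=\sum_p G_p(x_p)+\sum_{\{p,q\}}F_{pq}(x_p-x_q).$$

The $G_p$ are the *deviation* functions and the $F_{pq}$ are the *separation* functions. The separation is *linear* if $F_{pq}(d)=\lambda_{pq}|d|$ with $\lambda_{pq}\ge0$. The second sum is then the weighted total variation of $x$.

With linear separation, the objective splits into levels. For $X_\ell=\{p:x_p\ge\ell\}$,

$$E(x)-E(0)=\sum_{\ell=1}^U f_\ell(X_\ell),\qquad f_\ell(X)=\sum_{p\in X}\bigl(G_p(\ell)-G_p(\ell-1)\bigr)+\sum_{p\in X,\,q\notin X}\lambda_{pq}.\tag{1}$$

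Each $f_\ell$ is minimized by a minimum cut. When the deviations are convex, Hochbaum's threshold theorem says that this one cut tells every pixel whether its optimal label is at least $\ell$. Bisection over the labels is then possible. Without convexity, all $U$ levels are placed in one graph, with $O(nU)$ nodes and $O((m+n)U)$ arcs.

Is the factor $U$ necessary? On a sparse graph with tabulated deviations it is, because the tables must be read. But the deviations used to limit the influence of outliers have short descriptions. For an observed label $g$ and numbers $w,\tau\ge0$, the common ones are:

(1) *Truncated linear deviation*, $\min\{w|x-g|,\tau\}$.

(2) *Truncated quadratic deviation*, $\min\{w(x-g)^2,\tau\}$.

(3) *Impulse deviation*, equal to $0$ at $g$ and to $\tau$ elsewhere. This is the case $w=\tau$ of either of the above.

Each of these is unimodal and can be minimized in constant time. Hochbaum's bound for the convex case is a sum: the cost of a parametric minimum cut, plus the cost of minimizing $n$ functions of one variable. One might hope for a similar sum for truncated deviations. Our main result is that, under SETH, the complexity is instead the product of the size of the graph and the number of labels, for polynomially related $U\le n$.

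### 1.1. RESULTS TO DATE

Let $T(n,m)$ be the time needed to find a minimum cut. For convex deviations and linear separations, Hochbaum [2001] gives the bound $O(mn\log(n^2/m)+n\log U)$. For arbitrary deviations she gives $T(nU,mU)$; see also Ishikawa and Geiger [1998]. The construction extends to convex separations, with up to $O(U^2)$ arcs per edge [Ishikawa 2003; Ahuja et al. 2004].

Maximum flows with polynomially bounded integer capacities can now be found in almost-linear time [Chen et al. 2022], and a recent preprint gives near-linear expected time [Wice 2026]. On sparse graphs with linear separation and polynomially bounded data, the two bounds therefore become $n^{1+o(1)}$ and $(nU)^{1+o(1)}$. Other work reduces the memory used by the large graph [Ajanthan et al. 2017] or treats trees by dynamic programming [Felzenszwalb and Huttenlocher 2012; Kolmogorov et al. 2016].

Backurs and Tzamos [2017] prove conditional lower bounds for chains with arbitrary pairwise costs. These do not apply to convex separations. We know of no earlier superlinear lower bound for truncated deviations with linear or quadratic separation.

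The closest techniques come from lower bounds for dynamic and all-pairs maximum flow [Abboud et al. 2015; Dahlgaard 2016; Krauthgamer and Trabelsi 2018]. There the algorithm must answer many flow questions. Here many such questions are hidden in one static problem. We also use the following ideas from earlier work:

- Simulating a circuit by a cut with geometrically decreasing weights goes back to Goldschlager et al. [1982]. Basing quadratic lower bounds on models stronger than CNF formulas follows Abboud et al. [2016].
- Our planar construction adapts the embedding of matrices in a grid by Abboud and Dahlgaard [2016]. It is also related to the hardness of maximum weight rectangles [Backurs et al. 2016].
- Encoding a search problem in rounding errors is familiar from simultaneous Diophantine approximation [Lagarias 1985].

### 1.2. OUR RESULTS

Call $F:\mathbb Z\to\mathbb Z$ *admissible* if $F(d)\ge|d|$, with equality for $|d|\le1$. Both $|d|$ and $d^2$ are admissible. An instance is *uniform* if every edge has the same separation $\lambda F$. The parameters $g,w,\tau$ may always vary from pixel to pixel.

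Fix a rational $\gamma\in(0,1]$ and consider instances with $U\le n^\gamma$. The hypotheses used below are stated in Section 2.

(1) *Volumes.* For truncated linear deviations and any admissible $F$, uniform instances on three-dimensional grids with nine layers require time $n^{1+\gamma-o(1)}$ under SETH. The same holds on the two-dimensional eight-neighbor grid with edge weights in $\{0,\lambda\}$. With longer numbers, the reduction starts from arbitrary circuits (Theorem 4.2).

(2) *Planar images.* For truncated linear deviations and any admissible $F$, uniform instances on the four-neighbor grid require time $n^{1+\gamma/2-o(1)}$ under the APSP hypothesis (Theorem 4.4).

(3) *Quadratic separation.* For truncated quadratic deviations and separations $\lambda_{pq}d^2$ with $\lambda_{pq}\ge0$, four-neighbor grids with three rows require time $n^{1+\gamma-o(1)}$ under SETH. The edges of positive weight in these instances form a forest (Theorem 4.6).

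For linear separation, result (1) shows that the exponent of the bound $T(nU,mU)$ is optimal on sparse graphs. The restriction $\gamma\le1$ is necessary. A truncated linear function changes slope $O(1)$ times, so the levels in Eq. (1) form $O(n)$ runs on which $f_\ell$ is the same function. Within a run, all the sets $X_\ell$ can be replaced by the cheapest of them, and one copy of the graph per run suffices. Under SETH, the complexity of this model with polynomially bounded data is therefore

$$\bigl(n\cdot\min\{U,n\}\bigr)^{1\pm o(1)}.$$

Result (3) is tight on forests, where dynamic programming with the distance transform of Felzenszwalb and Huttenlocher [2012] takes $O(nU)$ operations. Result (2) is not known to be tight. For linear separation it leaves a gap of $\sqrt U$.

## 2. *A Complexity Model for Lower Bounds*

We use a random access machine with words of logarithmic length. An instance lists the integers $g,w,\tau$ for each pixel and a weight for each edge. Let $C\ge2$ bound these integers and $U$. A family of instances is *polynomially bounded* if $C\le n^{O(1)}$.

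*SETH* [Impagliazzo and Paturi 2001] asserts that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

The *APSP hypothesis* asserts that all-pairs shortest paths with polynomially bounded integer weights has no algorithm with exponent less than 3. By Vassilevska Williams and Williams [2018], it is equivalent to the same assertion for the following problem.

> **Problem Name:** *Negative Triangle*
>
> **Instance:** *Square matrices $A,B,D$ of the same order, with polynomially bounded integer entries.*
>
> **Question:** *Are there $i,j,k$ with $A_{ik}+B_{jk}+D_{ij}<0$?*

We also use a theorem of Williams [2013]. Suppose there is a superpolynomial function $\sigma$ such that, for every $k$, satisfiability of circuits with $\nu$ inputs and $\nu^k$ gates can be decided deterministically in time $2^\nu\,\mathrm{poly}(\nu^k)/\sigma(\nu)$. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

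All our reductions are deterministic. The lower bounds thus extend to randomized algorithms under the randomized forms of the two hypotheses. We write $z^+=\max\{z,0\}$, and $[\,\cdot\,]$ for the indicator of a condition.

## 3. *A Reduction from Many Binary Problems—The Level Theorem*

The threshold theorem reduces (IS) to a few binary problems. We show that, once truncation is allowed, a single instance of (IS) can test $U$ binary problems on the same graph.

### 3.1. THE BALANCED CLOSURE PROBLEM

A set of nodes in a directed graph is *closed* if no arc leaves it. Finding a closed set of minimum weight is a minimum cut problem [Picard 1976].

A *system* is an acyclic directed graph $H$ with integer node weights $w_\ell(v)$ for the levels $\ell=1,\dots,U$. It is *balanced* if $\sum_v w_\ell(v)=0$ for every $\ell$. It is *negative* if $w_\ell(X)=\sum_{v\in X}w_\ell(v)<0$ for some level $\ell$ and some closed set $X$. A disjoint union of balanced systems is balanced, and it is negative exactly when one of its parts is.

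Let $\mathrm{ch}(v)$ be the number of $\ell<U$ with $w_{\ell+1}(v)\ne w_\ell(v)$. A system is given by $w_1$ and the list of these changes.

Suppose every node of $H$ lies on a directed path from a node $t$ to another node $s$. Call a closed set *proper* if it contains $s$ but not $t$.

LEMMA 3.1. *For such a graph, let functions*

$$\varphi_\ell(X)=c_\ell+\sum_{v\in X\setminus\{s,t\}}w_\ell(v)$$

*be given. Set $w_\ell(s)=c_\ell$, and choose $w_\ell(t)$ to balance level $\ell$. The resulting system is negative if and only if $\varphi_\ell(X)<0$ for some $\ell$ and some proper $X$.*

PROOF. A nonempty closed set contains $s$, and a closed set containing $t$ contains every node. So the closed sets that are not proper have weight zero. A proper set $X$ has weight $\varphi_\ell(X)$. □

### 3.2. THE LEVEL THEOREM

A *layout* of a system in a graph $\Gamma$ partitions the pixels of $\Gamma$ into *blank* pixels and connected *regions* $R_v$, one for each node $v$ of $H$. It must satisfy two conditions.

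(i) Two regions are joined by an edge if and only if their nodes are joined by an arc.

(ii) $R_v$ has more than $\mathrm{ch}(v)$ pixels. At least $\mathrm{ch}(v)$ of them are *interior*, meaning that all their neighbors lie in $R_v$.

THEOREM 3.2. *Let $F$ be admissible. From a balanced system and a layout in an $n$-pixel graph $\Gamma$, one can construct a uniform instance of* (IS) *on $\Gamma$, with labels $0,\dots,U$ and truncated linear deviations, such that*

$$\min_x E(x)<E(0)\quad\Longleftrightarrow\quad\text{the system is negative}.$$

*The number of arithmetic operations is linear in the size of $\Gamma$, and $C$ is polynomial in $n$, $U$ and $\max|w_\ell(v)|$.*

PROOF. We first distribute the weights of a node $v$ over its region. Let $\delta_\ell=w_{\ell+1}(v)-w_\ell(v)$, and put

$$P_v(x)=\sum_{\ell\le x}w_\ell(v)=w_1(v)\,x+\sum_{\ell<U}\delta_\ell\,(x-\ell)^+ .$$

Up to an affine function of $x$, the term $2\delta_\ell(x-\ell)^+$ equals

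$$\delta_\ell|x-\ell|\quad\text{if }\delta_\ell>0,\qquad\qquad \min\{2|\delta_\ell|x,\ 2|\delta_\ell|\ell\}\quad\text{if }\delta_\ell<0 .$$

Both are truncated linear on $\{0,\dots,U\}$, the first with an inactive truncation. Give these $\mathrm{ch}(v)$ functions to distinct interior pixels of $R_v$, and give the remaining linear function to one further pixel of $R_v$. Give all other pixels the zero function. If $Q_p$ denotes the function of pixel $p$, then

$$\sum_{p\in R_v}\bigl(Q_p(\ell)-Q_p(\ell-1)\bigr)=2w_\ell(v).\tag{2}$$

Let $\lambda=1+\sum_p\max_\ell|Q_p(\ell)-Q_p(\ell-1)|$.

Next we orient some edges. An edge between two regions gets the direction of the corresponding arc. An edge between a region and a blank pixel points to the blank pixel. The other edges remain unoriented. Define

$$G_p(x)=Q_p(x)+\lambda\,\bigl(\mathrm{outdeg}(p)-\mathrm{indeg}(p)\bigr)\,x .$$

Interior pixels have no oriented edges, so their functions are unchanged. Every other $G_p$ is a linear function $ax$. Up to a constant, it equals $|a|\,|x-g|$ with $g\in\{0,U\}$. Hence all deviations can be written in truncated linear form.

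Take first $F(d)=|d|$. An oriented edge $(p,q)$ contributes

$$\lambda|x_p-x_q|+\lambda(x_p-x_q)=2\lambda(x_p-x_q)^+ .$$

The level functions in Eq. (1) are therefore

$$f_\ell(X)=\sum_{p\in X}\bigl(Q_p(\ell)-Q_p(\ell-1)\bigr)+\lambda\,\alpha(X)+2\lambda\,\beta(X),$$

where $\alpha(X)$ counts the unoriented edges with exactly one end in $X$, and $\beta(X)$ counts the oriented edges leaving $X$.

If $\alpha(X)+\beta(X)>0$, then $f_\ell(X)>0$ by the choice of $\lambda$. Otherwise $X$ consists of whole regions and some blank pixels, and its regions correspond to a closed set $Y$ of $H$. In that case Eq. (2) gives $f_\ell(X)=2w_\ell(Y)$. So if the system is not negative, every $f_\ell$ is nonnegative, and $E(x)\ge E(0)$ for all $x$.

Conversely, let $Y$ be closed with $w_\ell(Y)<0$. Give label $\ell$ to the blank pixels and to the regions of $Y$, and give label $\ell-1$ to the rest. The level sets below $\ell$ contain all pixels, and contribute zero because the system is balanced. The level sets above $\ell$ are empty. Thus $E(x)-E(0)=2w_\ell(Y)<0$.

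Finally, replace $|d|$ by any admissible $F$. No labeling becomes cheaper. The costs of the zero labeling and of the labeling just constructed do not change, since their adjacent labels differ by at most one. □

On a grid, condition (ii) is easy to arrange. Suppose a partition into connected regions and blanks satisfies (i), and each $R_v$ has at least $\mathrm{ch}(v)$ cells. *Refine* it by replacing each cell by a $3\times3$ block, or by a $3\times3\times3$ block in three dimensions. Condition (i) is preserved, and the centers of the blocks are interior.

For linear separation, the theorem also covers the other two deviations of Section 1, at the price of unequal edge weights. Indeed,

$$\min\{w|x-g|,\tau\}=\min_y\bigl(w|x-y|+\tau\,[y\ne g]\bigr).$$

So a truncated linear deviation can be replaced by a pendant pixel with an impulse deviation. This doubles $n$ and preserves planarity.

### 3.3. AN EXAMPLE

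Let $H$ be a single arc $(u,v)$, with $U=3$ and the following weights.

| | $\ell=1$ | $\ell=2$ | $\ell=3$ |
|---|---|---|---|
| $w_\ell(u)$ | $-1$ | $1$ | $-1$ |
| $w_\ell(v)$ | $1$ | $-1$ | $1$ |

The function $P_v$ takes the values $0,1,0,1$, and $P_u=-P_v$. Consider minimizing $P_u(x_u)+P_v(x_v)$ subject to $x_u\le x_v$. Every constant labeling costs zero. The only labeling of negative cost is $(1,2)$, which corresponds to the closed set $\{v\}$ at level 2.

At levels 1 and 3, both the empty set and the full set are optimal. A cut at such a level gives bisection no direction in which to continue. Convex deviations cannot hide a level in this way: they make each $w_\ell(v)$ nondecreasing in $\ell$, and balance then forces all levels to be identical.

## 4. *The Lower Bounds*

In the reductions from satisfiability, we split the $\nu$ variables into

$$N=\lfloor\gamma\nu/(1+\gamma)\rfloor\ \text{ free variables}\qquad\text{and}\qquad M=\nu-N\ \text{ fixed variables}.$$

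Then $N\le\gamma M$ and $M\le\nu/(1+\gamma)+1$. The labels will enumerate the assignments to the free variables. Different parts of the image will enumerate the assignments to the fixed ones. We may assume that $\nu$ is large.

### 4.1. THE SYSTEM OF A CIRCUIT

Let $\Phi$ be a circuit with $\nu$ inputs, $S$ gates and depth $\Delta$. Each gate is an arbitrary Boolean function of two wires, and the output is a gate.

For each $b\in\{0,1\}^M$, take a copy of $\Phi$ with $b$ substituted for the fixed variables. A gate that read a fixed variable now reads the first free variable instead and ignores it. The copies share their $N$ input wires. The graph $H$ has the following nodes and arcs.

- Each wire $e$, whether a shared input or the output of a gate in some copy, has two *value nodes* $e^0$ and $e^1$.
- Each gate $g$, with input wires $e$ and $f$, has four *case nodes* $g_{\alpha\beta}$, for $\alpha,\beta\in\{0,1\}$. The node $g_{\alpha\beta}$ has arcs to $e^\alpha$, $f^\beta$ and $g^{g(\alpha,\beta)}$.
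- There are two further nodes $s$ and $t$, with arcs $(t,v)$ and $(v,s)$ for every other node $v$.

A gate of depth $d\in\{1,\dots,\Delta\}$ has weight $W_g=(8S)^{\Delta+1-d}$. For a proper closed set $X$, its *penalty* is

$$\mathrm{pen}(g)=W_g\Bigl(1+[g^0\in X]+[g^1\in X]-2\sum_{\alpha,\beta}[g_{\alpha\beta}\in X]\Bigr)\ \ge\ -7W_g .$$

If $o$ is the output gate of copy $b$, let

$$\theta_b(X)=\sum_{g\text{ in copy }b}\mathrm{pen}(g)-[o^1\in X].$$

There are $U=2^N$ levels, one for each $a\in\{0,1\}^N$. With $L=2^M(8S)^{\Delta+1}$, define

$$\varphi_a(X)=\sum_b\theta_b(X)+L\sum_{\text{inputs }e}\bigl([e^{a_e}\notin X]+[e^{1-a_e}\in X]\bigr).$$

This function is affine in the indicator vector of $X$, so Lemma 3.1 turns it into a balanced system.

LEMMA 4.1. *This system is negative if and only if $\Phi$ is satisfiable.*

PROOF. Fix a level $a$. Every wire then has a true value, and every gate has a true case node, determined by the true values of its inputs.

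The set consisting of $s$, the true value nodes and the true case nodes is closed and proper. All its penalties vanish, so its value under $\varphi_a$ is $-|\{b:\Phi(a,b)=1\}|$. Hence a satisfiable circuit gives a negative system.

Now let $\Phi$ be unsatisfiable, and let $X$ be any proper set. Call a wire *correct* if $X$ contains its true value node and not the other one. In all cases,

$$\theta_b(X)\ge-7S(8S)^\Delta-1\ge-(8S)^{\Delta+1}.$$

If some input is incorrect, it follows that $\varphi_a(X)\ge0$ by the choice of $L$. So assume that all inputs are correct.

Consider a gate $g$ whose two input wires are correct. Since $X$ is closed, it contains no case node of $g$ except possibly the true one.

- If $X$ contains no case node of $g$, then $\mathrm{pen}(g)\ge W_g$.
- If $X$ contains the true case node, it also contains the true value node of $g$. Then $\mathrm{pen}(g)$ is $0$ if $g$ is correct and $W_g$ otherwise.

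Thus $\mathrm{pen}(g)\ge0$, and $\mathrm{pen}(g)\ge W_g$ if $g$ is incorrect.

If all gates of copy $b$ are correct, then $o^1\notin X$ and $\theta_b(X)\ge0$. Otherwise, let $g$ be an incorrect gate of least depth in that copy. The gates of at most that depth have correct inputs, and hence nonnegative penalties. Each deeper gate has weight at most $W_g/(8S)$. Therefore

$$\theta_b(X)\ge W_g-7S\cdot\frac{W_g}{8S}-1=\frac{W_g}{8}-1\ge0 .$$

Summing over $b$ gives $\varphi_a(X)\ge0$. □

The weights inside a copy do not depend on the level, and a correct evaluation has penalty zero whatever its intermediate values are. The system can therefore be written down without evaluating the circuit on the $2^\nu$ pairs $(a,b)$.

### 4.2. VOLUMES AND EIGHT-NEIGHBOR IMAGES

THEOREM 4.2. *Fix a rational $\gamma\in(0,1]$, an $\epsilon>0$ and an admissible $F$. Consider* (IS) *with truncated linear deviations and $U\le n^\gamma$, on either of the following classes:*

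- *uniform instances on six-neighbor three-dimensional grids with nine layers;*
- *instances on eight-neighbor two-dimensional grids in which each separation is $0$ or $\lambda F$.*

*For each class the following hold.*

(a) *Under SETH, no algorithm solves the polynomially bounded instances in time $O(n^{1+\gamma-\epsilon})$.*

(b) *An algorithm with running time $n^{1+\gamma-\epsilon}(\log C)^{O(1)}$ would decide satisfiability of circuits with $\nu$ inputs and $S$ gates in time $2^{(1-\delta)\nu}(\nu+S)^{O(1)}$, for some $\delta>0$.*

(c) *A deterministic algorithm with running time $n^{1+\gamma}(\log C)^{O(1)}/(\log n)^{\omega(1)}$ would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

*All three statements hold even for deciding whether the zero labeling is optimal.*

PROOF. We lay out the system of Section 4.1. Call $s$, $t$ and the value nodes of the inputs *shared*. Only shared nodes can have changes, and each has fewer than $U$.

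Give every arc its own column, with the arcs incident to each copy in consecutive columns. Use $2N+2+6S$ rows. Each shared node occupies a whole row. The $6S$ nodes of a copy occupy segments of the remaining rows, extending over the columns of that copy. There are at least $2^M\ge U$ columns.

*Three dimensions.* Insert a blank row between consecutive rows and an unused column between consecutive columns. Each segment runs through the unused columns in its span, and segments of different copies are separated by a blank cell. Place the segments in layer 1.

For an arc $(u,v)$, add to $R_u$ its entire column in layer 3. Also add the two cells of layer 2 at which this column passes over the segments of $u$ and $v$. All remaining cells are blank.

Each region is connected. Two regions touch only where a layer-2 cell of an arc $(u,v)$ meets the segment of $v$, so (i) holds. Each shared region has at least $U$ cells. Refinement now gives a layout with nine layers.

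*Eight neighbors.* Return to the original rows and columns, and represent the crossing of row $r$ and column $c$ by a $2\times2$ block. The pixels $(2r,2c)$ and $(2r+1,2c+1)$ belong to the row. The pixels $(2r,2c+1)$ and $(2r+1,2c)$ belong to the column. Rows and columns are then disjoint paths of diagonal edges, and they are adjacent wherever they cross.

Let $R_u$ consist of the segment of $u$ and the columns of the arcs leaving $u$. Let $\Gamma$ contain the edges inside regions and, for each arc $(u,v)$, one edge joining its column to the segment of $v$ within their common block. All other edges get separation zero. Each block of a shared row contains an interior pixel of that row, so this is a layout in $\Gamma$.

*Running time.* In both cases, Lemma 4.1 and Theorem 3.2 give an instance whose zero labeling is optimal exactly when $\Phi$ is unsatisfiable. It is built in time $2^M(\nu+S)^{O(1)}$, and

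$$2^M\le n\le2^M(\nu+S)^{O(1)},\qquad U=2^N\le n^\gamma,\qquad \log C=O(\nu+\Delta\log(8S)).$$

In particular, $n^{1+\gamma}\le2^\nu(\nu+S)^{O(1)}$. Part (b) follows, with $\delta=\min\{\epsilon,\gamma\}/(1+\gamma)$. Since $\log_2n\ge\nu/2$, part (c) follows from the theorem of Williams.

For (a), a $k$-CNF formula is a circuit with $S=O(\nu^k)$ and $\Delta=O(\log\nu)$. Then $C=n^{O(1)}$, and the same $\delta$ works for every $k$. □

### 4.3. THE PLANAR GRID

The preceding layouts use crossings. On the four-neighbor grid we use instead a system whose best closed sets are rectangles.

Let $A,B,D$ be integer matrices of order $r$, with entries of absolute value at most $W$ and with $D\ge0$. The last condition is no restriction, since a constant can be added to $D$ and subtracted from $A$. Extend $A$ and $B$ by zeros in row 0 and column 0, and write

$$\partial A_{pq}=A_{pq}-A_{p-1,q}-A_{p,q-1}+A_{p-1,q-1},$$

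and likewise for $B$.

The graph $H$ has the nodes $(p,q)$ with $-r\le p\le r$ and $0\le q\le r$, and one more node $t$. A node with $q>0$ has an arc to $(p,q-1)$. A node with $p\ne0$ has an arc to the next node of its column in the direction of row 0. The node $t$ has arcs to all nodes with $|p|=r$ or $q=r$. Every node lies on a path from $t$ to $s=(0,0)$.

Let $K=4W$. For $1\le p,q\le r$, put

$$\omega(p,q)=\partial A_{pq}-K,\qquad \omega(-p,q)=\partial B_{pq}-K,$$

and let $\omega$ be zero elsewhere. All values of $\omega$ lie in $[-2K,0]$.

There are $U=r^2$ levels, one for each pair $(i,j)\in\{1,\dots,r\}^2$, listed in nondecreasing order of $i+j$. With $L=4Kr^2$, define

$$\begin{aligned}\varphi_{ij}(X)={}&D_{ij}+\omega(X)+K(i+j)\sum_{q=1}^r[(0,q)\in X]\\&+L\bigl([(i,0)\notin X]+[(-j,0)\notin X]+[(i+1,0)\in X]+[(-j-1,0)\in X]\bigr).\end{aligned}$$

Terms that refer to nonexistent nodes are omitted. Lemma 3.1 gives a balanced system.

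LEMMA 4.3. *This system is negative if and only if $A_{ik}+B_{jk}+D_{ij}<0$ for some $i,j,k\in\{1,\dots,r\}$. It has a layout in an $O(r)\times O(r)$ four-neighbor grid. Both can be constructed in $O(r^2)$ operations.*

PROOF. Fix $(i,j)$ and a proper set $X$. Since $\omega(X)\ge-L$, we have $\varphi_{ij}(X)\ge0$ unless all four indicators multiplying $L$ vanish. Suppose they do.

Let $k\ge0$ be largest with $(0,k)\in X$. If $(p,q)\in X$, then $(p,0)$ and $(0,q)$ are in $X$. Hence $X$ is contained in the rectangle $[-j,i]\times[0,k]$ and agrees with it on row 0 and column 0. This rectangle is itself a proper closed set. As $\omega\le0$, its value is at most $\varphi_{ij}(X)$. By telescoping, that value is

$$D_{ij}+(A_{ik}-Kik)+(B_{jk}-Kjk)+K(i+j)k=A_{ik}+B_{jk}+D_{ij}.$$

For $k=0$ this is $D_{ij}\ge0$. Every $k$ is realized by a rectangle, which proves the first assertion.

We next count changes.

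- Nodes $(p,q)$ with $p\ne0$ and $q\ne0$ have none.
- A node $(0,q)$ with $q>0$ changes only when $i+j$ does, so fewer than $2r$ times.
- A node $(p,0)$ with $p\ne0$ has nonzero weight on at most $2r$ levels, so it changes at most $4r$ times.
- The nodes $s$ and $t$ change fewer than $r^2$ times each.

There are $O(r^2)$ changes in all. They can be listed in that many operations, keeping a running total for the weight of $t$.

For the layout, take the grid with rows $-r-1,\dots,r+1$ and columns $0,\dots,r+1$. Assign the first row, the last row and the last column to $t$, and assign every other cell to the node with its coordinates. Then replace row 0 by $4r$ copies of itself, and do the same with columns $0$ and $r+1$.

The regions are connected and satisfy (i). Those of $s$ and $t$ have at least $16r^2$ cells. Those of the other nodes in row 0 or column 0 have $4r$ cells. Refinement gives the layout. □

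THEOREM 4.4. *Fix a rational $\gamma\in(0,1]$, an $\epsilon>0$ and an admissible $F$. Under the APSP hypothesis, no algorithm solves in time $O(n^{1+\gamma/2-\epsilon})$ the polynomially bounded uniform instances of* (IS) *on four-neighbor grids with truncated linear deviations and $U\le n^\gamma$.*

PROOF. Take a Negative Triangle instance of order $h$, and let $r=\lfloor h^{3\gamma/(2+\gamma)}\rfloor\le h$. Cover each of the three index sets by $\lceil h/r\rceil$ sets of size $r$. This gives $\lceil h/r\rceil^3$ instances of order $r$, one of which has a negative triangle exactly when the original does.

Place their layouts from Lemma 4.3 in one grid, separated by blank pixels, and apply Theorem 3.2 to the union of their systems. The number of pixels satisfies $h^3/r\le n=O(h^3/r)$. Hence $n=\Theta(h^{6/(2+\gamma)})$ and $U=r^2\le n^\gamma$.

The construction takes $O(n)$ operations on polynomially bounded numbers, and $n^{1+\gamma/2}=\Theta(h^3)$. The assumed algorithm would therefore solve Negative Triangle with exponent less than 3. □

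### 4.4. QUADRATIC SEPARATION

With quadratic separation, the full factor $U$ appears without any crossings. An integer pixel pulled by two quadratic costs has a rounding error that is periodic in the label of its neighbor. We use this error to read residues of that label.

LEMMA 4.5. *Let $\pi\ge2$ be even, and suppose the labels form an integer interval containing $0,\dots,\pi-1$. Let $\psi$ have period $\pi$ and take its values in $\{0,1\}$ or in $\{0,-1\}$. One can attach $\pi$ leaves to a pixel with label $y$, using convex quadratic deviations and separations, so that their minimum total cost is*

$$2\psi(y)+3(\pi-1)y^2+c_1y+c_0 .$$

*All weights, as well as $c_0$ and $c_1$, are integers of size $\pi^{O(1)}$.*

PROOF. Define

$$h(z)=\min_{u\in\mathbb Z}\bigl((z-u)^2+(\pi-1)u^2\bigr)=\frac{(\pi-1)z^2+\operatorname{dist}(z,\pi\mathbb Z)^2}{\pi}.$$

The minimum is attained at an integer nearest to $z/\pi$, which lies between $0$ and $z$.

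Write $h''(z)=h(z+1)-2h(z)+h(z-1)$. The second difference of $\operatorname{dist}(z,\pi\mathbb Z)^2$ is $2-2\pi$ when $z\equiv\pi/2\pmod\pi$, and is $2$ otherwise. Thus

$$h''(z)=2-2\,[z\equiv\pi/2\ (\mathrm{mod}\ \pi)].$$

For $g=0,\dots,\pi-1$, let $\mu_g=3-\psi''(g+\pi/2)\in\{1,\dots,5\}$. Attach a leaf with deviation $\mu_g(\pi-1)(x-g)^2$ and separation $\mu_g(y-x)^2$. It has an optimal label between $g$ and $y$, so the label range is no constraint, and its minimum cost is $\mu_gh(y-g)$.

The second differences of $\psi$ sum to zero over a period, so $\sum_g\mu_g=3\pi$. The second difference of $\sum_g\mu_gh(y-g)$ is therefore

$$6\pi-2\bigl(3-\psi''(y)\bigr)=6(\pi-1)+2\psi''(y).$$

Hence this sum differs from $2\psi(y)+3(\pi-1)y^2$ by an affine function. Evaluating at $y=0$ and $y=1$ gives the claims about $c_0$ and $c_1$. □

THEOREM 4.6. *Fix a rational $\gamma\in(0,1]$ and an $\epsilon>0$. Consider polynomially bounded instances of* (IS) *with truncated quadratic deviations, separations $\lambda_{pq}d^2$ with $\lambda_{pq}\ge0$, and $U\le n^\gamma$. Under SETH, they cannot be solved in time $O(n^{1+\gamma-\epsilon})$. This holds even on four-neighbor grids with three rows in which the edges of positive weight form a forest.*

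PROOF. Take a $k$-CNF formula with $N$ free and $M$ fixed variables. We build a tree consisting of a root, $2^M$ hubs and their leaves, and then place it in the grid. An ordinary quadratic deviation counts as truncated, with an inactive truncation.

*The labels.* Divide the free variables into $\lceil N/r\rceil$ blocks of at most $r=\lceil\sqrt N\rceil$ variables. Assign distinct primes in $(2^r,2^{r+1})$ to the blocks. For large $N$, the prime number theorem provides enough of them. Their product is $\Pi=2^{N+O(\sqrt N)}$.

An integer $y$ defines an assignment $a(y)$ to the free variables: each block reads the low-order bits of the residue of $y$ modulo its prime. By the Chinese remainder theorem, every assignment equals $a(y)$ for some odd $y$ with $0<y<2\Pi$. We use the labels $-1,0,\dots,4\Pi$, so $U=4\Pi+1$.

For a clause $c$, let $\psi_c(y)=1$ if $y$ is odd and $a(y)$ makes no literal of $c$ true, and let $\psi_c(y)=0$ otherwise. The clause meets at most $k$ blocks. So $\psi_c$ has an even period that divides $2\Pi$ and is at most $2^{O(\sqrt\nu)}$. For $b\in\{0,1\}^M$, put

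$$P_b(y)=-[y\text{ odd}]+\sum_{c\text{ not satisfied by }b}\psi_c(y).$$

For even $y$ this is zero. For odd $y$ it is one less than the number of clauses violated by $(a(y),b)$.

*The hubs.* Create a hub for each $b$, and apply Lemma 4.5 to each term of $P_b$. If the hub has label $y$, its leaves contribute

$$2P_b(y)+c_2y^2+c_1y+c_0,\qquad c_2\ge3,$$

where the coefficients depend on $b$. Give the hub the deviation $\tfrac12|c_1|(y-\operatorname{sgn}c_1)^2$, which cancels the linear term. The total becomes $2P_b(y)+K_by^2+\kappa_b$, for known numbers $K_b\ge3$ and $\kappa_b$. Join the hub to the root, whose label we call $z$, by the separation $K_b(z-y)^2$.

Let $Z$ be the set of odd integers between $0$ and $4\Pi$, and let $z\in Z$. The expression

$$K_by^2+K_b(z-y)^2=\tfrac12K_b\bigl(z^2+(2y-z)^2\bigr)$$

is smallest at the two integers $y=(z\pm1)/2$, and is larger by at least $4K_b$ at all others. One of these two integers is even and has $P_b=0$. Call the odd one $y_z$. Since $P_b\ge-1$, no other label is optimal for the hub. The minimum cost of the whole branch is thus

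$$\tfrac12K_b(z^2+1)+\kappa_b-2\,\bigl[(a(y_z),b)\text{ satisfies the formula}\bigr].\tag{3}$$

Every odd $y$ with $0<y<2\Pi$ occurs as $y_z$, for $z=2y+1$.

*The root.* For $z\in Z$, put

$$\rho_z=\tfrac12(z^2+1)\sum_bK_b+\sum_b\kappa_b,\qquad\text{and let}\qquad\theta=\sum_{z\in Z}\rho_z .$$

Each $\rho_z$ is nonnegative, because expression (3) is a minimum of nonnegative costs. Once the two sums over $b$ are known, each $\rho_z$ takes a constant number of operations. Give the root the deviation

$$\sum_{g\in Z}\min\{\rho_g(z-g)^2,\ \rho_g\}.$$

This equals $\theta-\rho_z$ for $z\in Z$, and $\theta$ otherwise. If $z\notin Z$, the total cost is at least $\theta$. If $z\in Z$, then by (3) the minimum total cost is

$$\theta-2\,\bigl|\{b:(a(y_z),b)\text{ satisfies the formula}\}\bigr|.$$

Hence the optimum is less than $\theta$ exactly when the formula is satisfiable.

*The grid.* Take three rows, whose length is the larger of $\lceil U^{1/\gamma}\rceil$ and the total number of leaves.

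- The bottom row holds the leaves, grouped by hub.
- Each hub is the run of middle pixels directly above its leaves. One pixel of the run carries the deviation of the hub and its edge to the top row.
- The top row is the root. Each of the $|Z|$ truncated terms of its deviation goes to a different pixel.

Give weight $\theta$ to the horizontal edges inside the root and inside each hub. Set all unused weights to zero. A labeling that is not constant on the root or on some hub costs at least $\theta$, so the criterion above is unchanged. The edges of positive weight form a forest. Finally, double all costs to make them integral, and shift the labels by one.

For fixed $k$, both the number of leaves and $U^{1/\gamma}$ are at most $2^{M+O(\sqrt\nu)}$. So $n=2^{M+O(\sqrt\nu)}$, the construction takes time $2^{M+O(\sqrt\nu)}$, and $U\le n^\gamma$. All numbers are polynomial in $n$. The assumed algorithm would decide the formula in time $2^{(1-\delta)\nu+O(\sqrt\nu)}$, where $\delta=\min\{\epsilon,\gamma\}/(1+\gamma)$ does not depend on $k$. This contradicts SETH. □

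## 5. *Conclusions*

Under SETH, the gap between Hochbaum's bounds for convex and for nonconvex deviations is inherent, and truncating a linear deviation is enough to produce it. For total variation on volumes and on weighted eight-neighbor images, with $U=n^\gamma\le n$, the graph with one copy of the image per label gives the optimal exponent. For weighted quadratic separation, the factor $U$ is needed even on forests.

Three cases remain open. For total variation on the four-neighbor grid with $U\le n$, the complexity lies between $n\sqrt U$ (under the APSP hypothesis) and $nU$, up to subpolynomial factors. Our instances are sparse, so they do not show that $mU$ is optimal on dense graphs. Finally, our deviation weights vary from pixel to pixel, and the model with a single $w$ and a single $\tau$ for the whole image may be easier.
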